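\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\D{\mathcal D}
\def\Stab{\mathcal S}
\def\one{\mathbf 1}
\def\tr{\operatorname{tr}}
\def\Reg{\operatorname{Reg}}
\def\spr{\operatorname{sp}}
\def\BR{\operatorname{BanditRank}}

\title{The Limits of Noisy Sorting for Bandit Optimization\\ Over the Permutahedron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bandit game over the permutahedron, a player ranks $n$ items at each of $T$ steps and sees only the resulting linear loss. Algorithm BanditRank of Ailon, Hatano and Takimoto sorts the estimated item qualities under Plackett-Luce noise. Its regret bound, $O(n^{3/2}\sqrt T)$, is about $\sqrt n$ times that of exponential weights. We prove two results on how far this bound can be improved.

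The first concerns every procedure in which the probability that one item precedes another is a fixed monotone function of their score difference. This includes sorting under any fixed noise distribution, however correlated or heavy tailed. With any unbiased linear estimator of moderate variance, such a procedure has regret $\Omega(n^{3/2}\sqrt T)$ against an oblivious adversary once $T\ge n^9$.

The second determines the regret of BanditRank itself. Over a range of parameters containing all those its original analysis allows, the best regret is $\Theta(\min\{n^{4/5}T^{3/5},n^{3/2}\sqrt T\})$ when $n$ and $T/n^2$ exceed a constant. The original bound is thus tight for $T\ge n^7$, and retuning improves it for $T=o(n^7)$. Against adaptive adversaries, no procedure in the class beats this rate.
\end{abstract}

\section{Introduction}

Suppose a system repeatedly presents a ranking of $n$ items. An adversary gives each item a hidden quality, and the system pays the sum of the qualities weighted by position. It observes this one number and nothing else. Its \emph{regret} is the amount by which its total loss exceeds that of the best fixed ranking. This is bandit linear optimization over the vertices of the permutahedron.

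A natural strategy is to keep an unbiased estimate of each item's cumulative quality, add noise, and sort. Ailon, Hatano and Takimoto \cite{AHT} analyzed this strategy for Gumbel noise, which produces the Plackett-Luce distribution. Their algorithm $\BR$ has regret $O(n^{3/2}\sqrt T)$ when losses are bounded by $1$. Exponential weights over all permutations, the CombBand algorithm of \cite{CBL}, has regret $O(n\sqrt{T\log n})$.

The gap could come from the analysis, from the choice of noise, or from the estimator. We show that at short horizons part of it comes from the analysis. At long horizons none of it does, and no other fixed noise or reasonable unbiased linear estimator reduces it.

\section{Results, Techniques and Contribution}

Throughout, $T\ge n^2$ and
$$\rho:=\min\{n^{4/5}T^{3/5},\ n^{3/2}\sqrt T\}\le T .$$

Theorem~\ref{thm:lower} is a lower bound for \emph{pairwise algorithms}, defined in Section~\ref{sec:def}. They may use any random utility model, the noisy QuickSort of Ailon \cite{Ailon}, any fixed exploration distribution, or any mixture of these, all tuned to $n$ and $T$. The regret is $\Omega(\min\{n^{6/7}T^{4/7},n^{3/2}\sqrt T\})$ against an oblivious adversary and $\Omega(\rho)$ against an adaptive one, minus a term proportional to the estimator's variance. For the usual estimator with uniform exploration rate at least $n/\sqrt T$, that term is only $O(n\sqrt T)$.

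The idea is as follows. All $\binom n2$ pairs pay for the noise, so regret $B$ limits its scale to $O(B/n^2)$. The adversary then ties the items in small, well separated clusters, so that only a few pairs can be reordered cheaply. The main technical step, Lemma~\ref{lem:main}, shows that unbiasedness now forces the estimates inside a cluster to drift apart quickly. The adversary finally converts these errors into regret.

Theorem~\ref{thm:br} shows that a retuned $\BR$ has regret $O(\rho)$, and that for this algorithm an oblivious adversary already forces $\Omega(\rho)$. The new tuning gives regret $o(T)$ as soon as $T\gg n^2$, whereas the bound of \cite{AHT} needs $T\gg n^3$. Other methods have smaller regret \cite{CBL,HKM,Wei}; the role of our upper bound is to match the lower bounds.

Noisy sorting is an instance of Follow the Perturbed Leader \cite{KV}, and the closest earlier work concerns that method. L\'evy et al.\ \cite{Levy} obtain nearly optimal bandit regret on the hypercube with a fixed heavy tailed noise. Wei \cite{Wei} adapts the noise to past estimates, which gives $\tilde O(n\sqrt T)$ in our game. Wei also proves that short edges of the action set prevent a fixed noise from satisfying the Hessian-covariance inequality used in standard analyses. Kim and Tewari \cite{KT} show that a certain optimal regularizer corresponds to no perturbation. These last two results rule out proof methods. Ours bound the regret itself, and to our knowledge they are the first to show that the exponent $3/2$ of \cite{AHT} is necessary.

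We borrow several tools. The pairwise potential comes from \cite{Ailon,AHT}, and we account for regret by Bregman divergences as in \cite{ALST}. Bounding stability through the Fisher information of the noise appears in \cite{Wei}. Confining the player to a face on which its observations are noisy is an idea of Shamir \cite{Shamir}.

\section{Definitions and Problem Statement}\label{sec:def}

For a permutation $\pi$ of $[n]$, let $\hat\pi(u)=\pi(u)-(n+1)/2$. We write $u\prec_\pi v$ if $\pi(u)<\pi(v)$, and $[u,v]_\pi$ for the indicator of this event. A prime denotes transposition, $\one_S$ is the indicator vector of $S$, and $\Pi$ is the orthogonal projection onto the vectors with zero sum. For a pair $e=(u,v)$ and $x\in\R^n$, put $\delta_e=\one_u-\one_v$ and $x_e=x(u)-x(v)$. Then
\begin{equation}\label{eq:pairs}
\hat\pi=\sum_{e=(u,v)}\left([v,u]_\pi-\tfrac12\right)\delta_e ,
\end{equation}
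where each unordered pair appears once, in either orientation. The sum of $x_e^2$ over the pairs in a set of $m$ items equals $m$ times the sum of squared deviations of $x$ from its mean on that set. We use this often.

At step $t$ the adversary picks $s_t$ with $|\hat\sigma's_t|\le1$ for all permutations $\sigma$. The player simultaneously picks $\pi_t$, and observes $\ell_t=\hat\pi_t's_t$. Adding a constant to all coordinates of $s_t$ changes no loss, so we allow negative entries. Define
$$\Reg^o\ (\text{resp. }\Reg^a)\ =\ \sup\ \E\sum_{t=1}^T(\hat\pi_t-\hat\sigma)'s_t ,$$
where the supremum is over fixed $\sigma$ and over randomized oblivious (resp.\ adaptive) adversaries. An adaptive adversary sees everything the player did before step $t$. Thus $\Reg^o\le\Reg^a$, and $\Reg^a$ is what is usually called pseudo-regret. Conditional expectation given the past is $\E_t$.

\paragraph{Pairwise Algorithms:}
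A \emph{pairwise procedure} assigns to each $x\in\R^n$ a distribution $\D(x)$ over permutations such that
$$\Pr_{\pi\sim\D(x)}[v\prec_\pi u]=q_{uv}(x(u)-x(v))$$
for some nonincreasing functions $q_{uv}$. Sorting $x+Z$ in decreasing order, for any random vector $Z$ and a fixed tie breaking order, is an example. So are constant distributions, the QuickSort procedure of \cite{Ailon}, and mixtures of pairwise procedures.

A \emph{pairwise algorithm of variance $\nu$} fixes such a procedure and starts from $X_0=0$. At step $t$ it draws $\pi_t\sim\D(X_{t-1})$ jointly with a vector $a_t$ satisfying
$$\E_t[a_t\hat\pi_t']=\Pi,\qquad \E_t\|a_t\|^2\le\nu ,$$
and it sets $\tilde s_t=\ell_ta_t$ and $X_t=X_{t-1}+\tilde s_t$. The first condition says that $\tilde s_t$ is unbiased for $\Pi s_t$. The rule producing $a_t$ may depend on the whole history. Without the second condition the first would say little, since a bias can be cancelled by a huge correction made with tiny probability.

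The usual choice is $a_t=P_t^+\hat\pi_t$ with $P_t=\E_t[\hat\pi_t\hat\pi_t']$, for which $\E_t[a_ta_t']=P_t^+$. If the procedure plays uniformly with probability $\gamma$, then $P_t\succeq\gamma\frac{n(n+1)}{12}\Pi$. Since $\|\hat\pi\|^2=n(n^2-1)/12$, we then have
\begin{equation}\label{eq:ls}
\nu=\frac{12}{\gamma n},\qquad \E_t\,a_{t,e}^2\le\frac{24}{\gamma n^2},\qquad |a_{t,e}|\le\frac2\gamma .
\end{equation}

We write $D_f(y,x)=f(y)-f(x)-\nabla f(x)'(y-x)$. The letters $c,C$ denote positive universal constants whose values may change from line to line.

\section{Pairwise Algorithms and their Lower Bound}\label{sec:lower}

\begin{thm}\label{thm:lower}
Let $n\ge8$ and $T\ge n^2$. Every pairwise algorithm of variance $\nu$ satisfies
$$\Reg^o\ge c\min\{n^{6/7}T^{4/7},\ n^{3/2}\sqrt T\}-n^3\nu,\qquad \Reg^a\ge c\rho-n^3\nu .$$
\end{thm}

Let $\Reg$ be the regret under consideration, and let $B\ge\Reg+n^3\nu$. We must bound $B$ from below. We may assume $B\le\epsilon T$, for a constant $\epsilon\le1/256$ to be chosen last. The first lemma says that the player pays for every score difference it has to climb through.

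\begin{lem}\label{lem:catch}
Suppose $s_t=s$ for $t_0<t\le t_0+h$, where $s$ is fixed. Let $M$ be the sum of $\tilde s_t-\Pi s$ over these steps, so that $\E\|M\|^2\le h\nu$. If $e=(u,v)$ has $s_e>0$ and $A=hs_e/2$, then
$$\E\int_{X_{t_0,e}}^\infty q_{uv}(x)1[x<A]\,dx\le s_e\sum_{t=t_0+1}^{t_0+h}\Pr[v\prec_{\pi_t}u]+\frac{\E X_{t_0,e}^2+\E M_e^2}{4A}.$$
\end{lem}

\begin{proof}
The function $\phi(y)=\int_y^\infty q_{uv}(x)1[x<A]\,dx$ is convex, because its integrand is nonincreasing. Hence $\E_t\phi(X_{t,e})\ge\phi(X_{t-1,e})-s_eq_{uv}(X_{t-1,e})$. Sum over $t$. At the last step use $\phi(y)\le(A-y)_+\le(y-2A)^2/(4A)$ and $X_{t_0+h,e}-2A=X_{t_0,e}+M_e$.
\end{proof}

For a pair $e=\{u,v\}$ and $x\ge0$, let $p_e(x)=q_{uv}(x)+q_{vu}(x)$. This function is nonincreasing, and $p_e(0)=1$ because $q_{uv}(x)+q_{vu}(-x)=1$. It bounds the probability that the pair is played against the order of its scores when these differ by $x$.

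\begin{lem}\label{lem:noise}
Let $A_0=T/(2n^2)$ and $R_0=64B/n^2$. There is a set $W$ of at least $n/2$ items such that every pair $e$ in $W$ has $\int_0^{A_0}p_e\le R_0$. In particular, $p_e(x)\le\frac12$ for $x\ge2R_0$.
\end{lem}

\begin{proof}
Play $s_t=\one_S/n^2$ throughout. Summing Lemma~\ref{lem:catch} over $u\in S$, $v\notin S$ gives
$$\sum_{u\in S,\,v\notin S}\int_0^{A_0}q_{uv}\le\Reg+\frac{nT\nu}{4A_0}\le B .$$
Averaging over a uniform subset $S$ gives $\sum_e\int_0^{A_0}p_e\le4B$. So some item $z$ has $\sum_{u\ne z}\int_0^{A_0}p_{uz}\le8B/n$. Let $W$ consist of $z$ and all $u$ with $\int_0^{A_0}p_{uz}\le16B/n^2$. Then $|W|\ge n/2$.

If $v\prec u$, then $v\prec z$ or $z\prec u$. Placing the score of $z$ midway between the other two shows that $p_{uv}(x)\le p_{uz}(x/2)+p_{zv}(x/2)$. Integration gives the first claim. The second follows by monotonicity, since $2R_0\le A_0$.
\end{proof}

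\paragraph{The Cluster Adversary:}
Fix an integer $2\le k\le n/4$. Number the items so that $W$ comes first, and put item $u$ in \emph{block} $j(u)=\lceil u/k\rceil$. The first $\lfloor n/(2k)\rfloor\ge n/(4k)$ blocks lie in $W$. We call them \emph{clusters}. The set $F$ of pairs inside clusters satisfies $nk/16\le|F|\le nk/4$, so $|F|R_0\le4B$. Summing over pairs $e=(u,v)$ with $j(u)<j(v)$, define
$$\Gamma(\pi)=\sum(j(v)-j(u))[v,u]_\pi,\qquad d^\times(\pi)=\sum[v,u]_\pi\,\delta_e .$$
Write $\Gamma_t=\Gamma(\pi_t)$, and let $\bar\Gamma$ be the mean of $\Gamma$ under the uniform distribution. Then
\begin{equation}\label{eq:cross}
j'\hat\pi=\bar\Gamma-\Gamma,\qquad 0\le\Gamma\le2\bar\Gamma,\qquad \|d^\times\|^2\le8k\Gamma,\qquad \frac{n^3}{64k}\le\bar\Gamma\le\frac{n^3}k .
\end{equation}
The identity follows from \eqref{eq:pairs}. Next, an item has at most $2k$ others at each block distance. If $u$ belongs to $i_u$ of the inverted pairs above, their distances therefore sum to at least $i_u^2/(4k)$. Hence $\|d^\times\|^2\le\sum_ui_u^2\le8k\Gamma$. For the reversed identity we have $i_u\ge n/2$ and $\Gamma=2\bar\Gamma$, which gives the lower bound on $\bar\Gamma$. The other bounds are immediate.

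Let $H=\lfloor T/2\rfloor$, $\beta=k/(16n^3)$ and $0\le\lambda\le\beta/(2k)$. For $t\le H$ the adversary draws a fresh uniform item $U_t$ and plays $s_t=g_t+\one_{U_t}/n$, where
$$g_t=-\beta j+\lambda m_t,\qquad m_t=\sum_{e=(u,v)\in F}\left(q_{uv}(X_{t-1,e})-\tfrac12\right)\delta_e .$$
Let $\sigma$ be an independent uniform permutation among those that keep every block in place. Let $S$ contain the first $\lfloor k/2\rfloor$ items of each cluster according to $\sigma$. For $H<t\le2H$ the adversary plays $s_t=-\beta j+\beta\one_S$. In a leftover step it plays $0$.

This adversary is oblivious if $\lambda=0$. We take $\lambda>0$ only when $\Reg=\Reg^a$. Its losses are admissible, because $\|m_t\|_\infty\le k/2$, $\|g_t\|_\infty\le1/(8n^2)$ and $\|\hat\pi\|_1\le n^2/4$. Moreover, $\hat\pi_t(U_t)$ is symmetric and is at least $n/8$ with probability at least $\frac14$. So for $t\le H$, given the past and $(\pi_t,a_t)$,
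\begin{equation}\label{eq:sign}
\Pr[\ell_t\ge\tfrac1{16}]\ge\tfrac14,\qquad \Pr[\ell_t\le-\tfrac1{16}]\ge\tfrac14 .
\end{equation}

\begin{lem}\label{lem:budget}
$\displaystyle\ \beta\sum_{t\le H}\E\Gamma_t+\lambda\sum_{t\le H}\E\|m_t\|^2+\sum_{e\in F}\E|X_{H,e}|\le CB$.
\end{lem}

\begin{proof}
For each value of $\sigma$, the expected regret against $\sigma$ is at most $B$. We average over $\sigma$.

By \eqref{eq:pairs}, $\hat\pi_t-\E\hat\sigma$ is $d^\times(\pi_t)$ plus the terms of \eqref{eq:pairs} for pairs inside blocks. Those terms are orthogonal to $j$, and their conditional mean has inner product $\|m_t\|^2$ with $m_t$. Also $|\lambda m_{t,e}|\le\beta/2$ for every pair, so $g_t'd^\times\ge\beta\Gamma_t/2$. Hence a step $t\le H$ contributes at least $\E[\beta\Gamma_t/2+\lambda\|m_t\|^2]$ to the regret.

Lemma~\ref{lem:noise} gives
$$X_{t-1}'m_t\le\sum_{e\in F}|X_{t-1,e}|\left(p_e(|X_{t-1,e}|)-\tfrac12\right)\le|F|R_0 .$$
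Expanding the squares one step at a time, we get $\sum_F\E X_{H,e}^2\le kH(\nu+2\lambda|F|R_0)$.

In the second half $\sigma$ sorts $s_t$, so every pair contributes nonnegative regret. Apply Lemma~\ref{lem:catch} to the pairs $(u,v)$ of $F$ with $u\in S$ and $v\notin S$. Its error terms sum to at most
$$\frac{kH(2\nu+2\lambda|F|R_0)}{2\beta H}\le16n^3\nu+\tfrac12|F|R_0\le CB .$$
Given $X_H$, each $e\in F$ is selected with the lower scoring item as $u$ with probability at least $\frac14$. In that event the integral in Lemma~\ref{lem:catch} is at least $\int_0^{|X_{H,e}|}(1-p_e)\ge\frac12|X_{H,e}|-R_0$. So the second half contributes at least $\frac18\sum_F\E|X_{H,e}|-CB$.
\end{proof}

Define the \emph{spread} of the clusters at scale $\Delta$ by
$$\spr_\Delta(x)=\frac1{|F|}\sum_{e\in F}\min\{1,|x_e|/\Delta\}.$$
The next lemma says that clusters of small spread are pushed apart at a definite rate, whatever the estimator. Its proof is in Section~\ref{sec:prooflem}.

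\begin{lem}\label{lem:main}
Suppose $18n\nu\le R\le\Delta$ and $\int_0^\Delta p_e\le R$ for all $e\in F$. There are even convex differentiable functions $\psi_e$, $3$-Lipschitz and vanishing at $0$, such that $\Psi(x)=\sum_{e\in F}\psi_e(x_e)$ has the following property. Whenever $t\le H$ and $\spr_\Delta(X_{t-1})\le\frac1{12}$,
$$\E_tD_\Psi(X_t,X_{t-1})\ge\frac{cn^2}{nkR+\Delta\,\E_t\Gamma_t}.$$
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $R,\Delta$ be as in Lemma~\ref{lem:main}. The gradient of $\Psi$ is orthogonal to $j$ and has norm at most $3k\sqrt n$. By Lemma~\ref{lem:budget} and Cauchy-Schwarz,
\begin{align*}
\sum_{t\le H}\E D_\Psi(X_t,X_{t-1})&\le\E\Psi(X_H)+3k\sqrt n\,\lambda\sum_{t\le H}\E\|m_t\|\\
&\le C\big(B+k\sqrt{n\lambda TB}\big).
\end{align*}
Now let $t$ be uniform in $(H/2,H]$, and suppose that
\begin{equation}\label{eq:hyp}
\E\spr_\Delta(X_{t-1})\le\tfrac1{48},\qquad \E\Gamma_t\le G .
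\end{equation}
By Markov's inequality, with probability at least $\frac12$ the spread is at most $\frac1{12}$ and $\E_t\Gamma_t\le4G$. Since $D_\Psi\ge0$, Lemma~\ref{lem:main} yields
\begin{equation}\label{eq:master}
\big(B+k\sqrt{n\lambda TB}\big)(nkR+\Delta G)\ge cn^2T .
\end{equation}
By Lemma~\ref{lem:budget} we may take $G=Cn^3B/(kT)$. We take $R=R_0\ge64n\nu$, so any $\Delta\in[R_0,A_0]$ is allowed. Below, $K$ is a large constant. Once it is fixed, a small enough $\epsilon$ ensures $k\le n/4$ and $\Delta\le A_0$.

\medskip\noindent\emph{Oblivious adversary.} Take
$$\lambda=0,\qquad k=\max\{2,\lceil n(B/T)^{1/3}\rceil\},\qquad \Delta=KB/(nk).$$
Whenever $\lambda=0$, each $X_{t,e}$ with $e\in F$ is a martingale up to time $H$. Lemma~\ref{lem:budget} then gives
\begin{equation}\label{eq:oblspread}
\E\spr_\Delta(X_{t-1})\le\frac{CB}{nk\Delta}.
\end{equation}
So \eqref{eq:hyp} holds for large $K$. Both $nkR$ and $\Delta G$ are at most $CkB/n$, and \eqref{eq:master} becomes $kB^2\ge cn^3T$. By the choice of $k$, either $B^2\ge cn^3T$ or $B^{7/3}\ge cn^2T^{4/3}$. This is the first bound.

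\medskip\noindent\emph{Adaptive adversary.} Take
$$k=\max\{2,\lceil n\sqrt{32KB/T}\,\rceil\},\qquad \lambda=\frac{KB}{nk^2T}\le\frac\beta{2k},\qquad \Delta=KR_0 .$$
We bound the spread of $X=X_{t-1}$ in terms of $m_t$. For $u$ in a cluster, subtract the cluster's median score from $X(u)$, divide by $\Delta$, and clip to $[-1,1]$. Call the result $z(u)$, and set $z=0$ outside the clusters. Since $0$ is a median of $z$ on each cluster,
$$|F|\spr_\Delta(X)\le k\sum_u|z(u)|\le2\sum_{e\in F}|z_e| .$$
Also $|z_e|\le2\min\{1,|X_e|/\Delta\}$, and $p_e(x)\min\{x,\Delta\}\le R_0$ by monotonicity. Therefore
$$\sqrt n\,\|m_t\|\ge-z'm_t\ge\sum_{e\in F}|z_e|\left(\tfrac12-p_e(|X_e|)\right)\ge\tfrac12\sum_{e\in F}|z_e|-\frac{2|F|}K .$$
Lemma~\ref{lem:budget} gives $\E\|m_t\|^2\le CB/(\lambda T)=Cnk^2/K$. Hence $\E\spr_\Delta(X)\le C/\sqrt K$, and \eqref{eq:hyp} holds for large $K$.

With $K$ fixed, $k\sqrt{n\lambda TB}\le CB$, and again $nkR+\Delta G\le CkB/n$. So $kB^2\ge cn^3T$. This time either $B^2\ge cn^3T$ or $B^{5/2}\ge cn^2T^{3/2}$, which is the second bound.
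\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}\label{sec:prooflem}

Let $\psi_e$ be the even function with $\psi_e(0)=0$ and second derivative
$$\left(\frac{p_e(|x|)}R+\frac1\Delta\right)1[|x|\le\Delta]+\frac1R\,1[|x|\le R] .$$
This has integral at most $3$ over $[0,\infty)$, so $\psi_e$ is $3$-Lipschitz.

Fix the step and its past, and drop the index $t$, writing $X=X_{t-1}$. Orient each $e=(u,v)\in F$ so that $X_e\ge0$, and put
$$J_e=[v,u]_\pi,\qquad \kappa_e=p_e(X_e)/R+1/\Delta .$$
Note that $\E J_e\le p_e(X_e)$.

\paragraph{Choosing cores.}
Divide the line into cells of length $\Delta$ with a uniformly random shift. Call $e\in F$ \emph{cut} if its two scores lie in different cells. This has probability $\min\{1,X_e/\Delta\}$. Since $p_e(x)\min\{x,\Delta\}\le R$, Markov's inequality provides a shift for which
\begin{equation}\label{eq:cut}
\#\{\text{cut pairs}\}\le|F|/4,\qquad \sum_{e\text{ cut}}p_e(X_e)\le3|F|R/\Delta .
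\end{equation}
If one cell contains more than $k/2$ items of a cluster, call these items its \emph{core}. A cluster with no core has at least half its pairs cut, so at least half the clusters have cores.

Let $F^\circ$ be the set of pairs inside cores, and let $k_e>k/2$ be the size of the core containing $e\in F^\circ$. Let $Q$ be the orthogonal projection onto the vectors that vanish off the cores and sum to zero on each core. A core contributes at least $k/4$ dimensions, so $\tr Q\ge\max\{1,n/32\}$.

\paragraph{Unbiasedness as a sum over pairs.}
Let $d^{\rm cut}=\sum_{e\text{ cut}}J_e\delta_e$ and $z=-\frac12Q\sum_{e\in F}\delta_e$. The vector $z$ is determined by the past, and $\|z\|_\infty\le k$. The projection $Q$ annihilates vectors that are constant on blocks or vanish on the cores. So \eqref{eq:pairs} gives
$$Q\hat\pi=z+\sum_{e\in F^\circ}J_e\delta_e+Q(d^{\rm cut}+d^\times).$$
We use $\E[a\hat\pi']=\Pi$ twice. First, $\E[a'Q\hat\pi]=\tr Q$. Second, $\E[(a'z)(\hat\pi'j)]=z'j=0$, which by \eqref{eq:cross} means $\E[a'z]=\E[(\Gamma/\bar\Gamma)a'z]$. Put
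$$d=d^{\rm cut}+d^\times+(\Gamma/\bar\Gamma)z,\qquad f_e=J_e+d_e/k_e .$$
Since $a'Qd=\sum_{F^\circ}a_ed_e/k_e$, we obtain
$$\tr Q=\E\sum_{e\in F^\circ}f_ea_e .$$
Now $\|d\|_\infty\le n+2k\le2n$, so $|f_e|\le9n/k$. The terms with $|a_e|>R$ therefore contribute at most $\frac{9n}{kR}\E\sum_Fa_e^2\le9n\nu/R\le\frac12$. By Cauchy-Schwarz,
\begin{equation}\label{eq:cs}
\left(\frac n{64}\right)^2\le\Big(\sum_{e\in F^\circ}\kappa_e\,\E\big[a_e^2\,1[|a_e|\le R]\big]\Big)\Big(\sum_{e\in F^\circ}\frac{\E f_e^2}{\kappa_e}\Big).
\end{equation}

\paragraph{The two factors.}
We have $\|d^{\rm cut}\|^2\le2k\sum_{e\text{ cut}}J_e$. By \eqref{eq:cross}, $\|d^\times\|^2\le8k\Gamma$ and $\|(\Gamma/\bar\Gamma)z\|^2\le2nk^2\Gamma/\bar\Gamma\le8k\Gamma$. With \eqref{eq:cut}, these give $\E\|d\|^2\le Ck(|F|R/\Delta+\E\Gamma)$. Also $\E J_e/\kappa_e\le R$, $1/\kappa_e\le\Delta$ and $\sum_{F^\circ}d_e^2/k_e^2\le2\|d\|^2/k$. So the second factor in \eqref{eq:cs} is at most
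$$2|F|R+\frac{4\Delta}k\E\|d\|^2\le C(nkR+\Delta\,\E\Gamma).$$

For the first factor, take $e\in F^\circ$, so that $X_e\le\Delta$, and condition on $(\pi,a)$ with $|a_e|\le R$. By \eqref{eq:sign}, with probability at least $\frac14$ the increment $\ell a_e$ lies in $[-R,-|a_e|/16]$. Along such an increment the argument of $\psi_e$ has absolute value at most $\max\{X_e,R\}$, where the second derivative is at least $\kappa_e$. The conditional expectation of $D_{\psi_e}$ is thus at least $2^{-11}\kappa_ea_e^2$. Hence the first factor is at most $2^{11}\E D_\Psi$, and the lemma follows. \qed

\section{Algorithm $\BR$ and its Exact Regret}

The Plackett-Luce distribution with weights $w\in\R^n$ sorts independent exponential variables $Z_u$ of rates $\exp(w(u))$ in increasing order. It places $v$ before $u$ with probability $1/(1+\exp(w(u)-w(v)))$. Algorithm $\BR$ has parameters $\eta>0$ and $0<\gamma\le1$. It plays uniformly with probability $\gamma$, and otherwise from Plackett-Luce with weights $\eta X_{t-1}$. Its estimator is $a_t=P_t^+\hat\pi_t$, so it is a pairwise algorithm satisfying \eqref{eq:ls}.

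\begin{thm}\label{thm:br}
(i) If $n\ge2$, $T\ge n^2$, $\gamma=\rho/(2T)$ and $\eta=n^2/(2\rho)$, then $\BR$ satisfies $\Reg^a+n^3\nu\le C\rho$.

(ii) If $n\ge C$ and $T\ge Cn^2$, then $\Reg^o\ge c\rho$ for all parameters with $\gamma\ge\min\{n\eta,\ n/\sqrt T\}$.
\end{thm}

The range in (ii) contains the tuning in (i). It also contains the tunings allowed by the analysis in \cite{AHT}, which imposes $\eta\le\gamma/(Cn)$. By (i) and Theorem~\ref{thm:lower}, the least value of $\Reg^a+n^3\nu$ over all pairwise algorithms is $\Theta(\rho)$.

Both parts use the notation
$$r=1/\eta,\qquad \theta=T/n^2,\qquad y=\frac{\rho}{n\sqrt T}=\min\{\theta^{1/10},\sqrt n\},$$
and a rescaling of the potential of \cite{AHT}, namely $\Phi(x)=r\sum_e\log\cosh(x_e/(2r))$, summed over all pairs. It satisfies
\begin{equation}\label{eq:phi}
\tfrac12\sum_e|x_e|-n^2r\le\Phi(x)\le\tfrac12\sum_e|x_e| .
\end{equation}
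Under Plackett-Luce with weights $\eta x$, the mean of $\hat\pi$ is $-\nabla\Phi(x)$. The Hessian is $L/r$, where
$$L=\sum_e\frac{\delta_e\delta_e'}{4\cosh^2(x_e/(2r))}.$$
Write $L_t$ for this matrix at $X_{t-1}$, and let $\Stab=\sum_t\E D_\Phi(X_t,X_{t-1})$. Telescoping and unbiasedness give
\begin{equation}\label{eq:identity}
\Big|\E\sum_t\ell_t-\big(\Stab-\E\Phi(X_T)\big)\Big|\le\gamma T .
\end{equation}
If $\eta\le\gamma$, then $|\tilde s_{t,e}|\le2r$ by \eqref{eq:ls}. The coefficients of $L$ then change by a bounded factor along a step, so
\begin{equation}\label{eq:quad}
c\eta\,\tilde s_t'L_t\tilde s_t\le D_\Phi(X_t,X_{t-1})\le C\eta\,\tilde s_t'L_t\tilde s_t .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:br}(i)}

Let $\Sigma$ be the covariance of $\hat\pi$ under Plackett-Luce. Lemma~2 of \cite{AHT} states that the variance of $\hat\pi's$ is at least what it would be if the pairs in \eqref{eq:pairs} were ordered independently with the same marginals. In matrix form, $\Sigma\succeq L$.

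We add the Cram\'er-Rao bound $\Sigma\succeq L^2$. The derivative in $w(u)$ of the log-density of $Z_u$ is $\xi_u=1-\exp(w(u))Z_u$. These variables are centered and orthonormal, and $\E[\hat\pi\xi']=\partial\E\hat\pi/\partial w=-L$. Bessel's inequality gives $s'\Sigma s\ge\|Ls\|^2$, as claimed.

Our parameters are $\gamma=y/(2\sqrt\theta)$ and $\eta=1/(2y\sqrt\theta)$, so $\eta\le\gamma\le\frac12$. Hence
$$P_t\succeq\tfrac12L_t,\qquad P_t\succeq\tfrac12L_t^2+\tfrac{\gamma n^2}{12}\Pi\succeq n\sqrt{\gamma/6}\,L_t .$$
It follows that $\E_t[\tilde s_t'L_t\tilde s_t]\le\tr(L_tP_t^+)\le\min\{2n,\sqrt{6/\gamma}\}\le Cy^2$.

By \eqref{eq:pairs} and \eqref{eq:phi}, $-\Phi(X_T)\le\hat\sigma'X_T+n^2r$ for every $\sigma$. Also $\E\hat\sigma'X_T=\E\sum_t\hat\sigma's_t$. So \eqref{eq:identity} and \eqref{eq:quad} give
$$\Reg^a\le n^2/\eta+\gamma T+C\eta Ty^2\le C\rho .$$
Finally, $n^3\nu=24n\sqrt T/y\le24\rho$. \qed

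\subsection{Proof of Theorem~\ref{thm:br}(ii)}

We first dispose of extreme parameters. Play $s_t=\one_S/n^2$ with $|S|=\lfloor n/2\rfloor$. Each inverted pair $e=(u,v)$ with $u\in S$, $v\notin S$ costs $n^{-2}$, and it is inverted with probability at least $\gamma/2$. If $\eta\le\gamma$ and $t-1\le n^2r$, then \eqref{eq:ls} gives $\E(\eta X_{t-1,e})^2\le25$, so it is inverted with probability at least $c$. Thus
\begin{equation}\label{eq:easy}
\Reg^o\ge c\gamma T,\qquad\text{and}\qquad \Reg^o\ge c\min\{T,n^2r\}\ \text{ if }\eta\le\gamma .
\end{equation}
If $n\eta\le\gamma<n/\sqrt T$, then $r>\sqrt T$ and we are done. So assume $\gamma\ge n/\sqrt T=\theta^{-1/2}$.

Put $B=\Reg^o+12n\sqrt T\ge\Reg^o+n^3\nu$. Since $y$ is large, it suffices to show $B\ge c\rho$. Suppose $B\le\epsilon\rho$ for a small constant $\epsilon$. By \eqref{eq:easy}, and because $r<\sqrt\theta$ when $\eta>\gamma$,
\begin{equation}\label{eq:range}
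\gamma\le y/\sqrt\theta\le y^{-4},\qquad r\le y\sqrt\theta/16 .
\end{equation}
We derive $B\ge c\rho$ with $c$ independent of $\epsilon$, a contradiction for small $\epsilon$.

Let $\omega=\sqrt{\theta/\gamma}$, so that $\omega\ge y^2\sqrt\theta\ge1/\gamma$. Let $M$ be the sum of $\tilde s_t-\E_t\tilde s_t$ over $h$ consecutive steps. Given the past before these steps, every pair satisfies
\begin{equation}\label{eq:moments}
\E M_e^2\le24\omega^2h/T,\qquad \E M_e^4\le C\omega^4 .
\end{equation}
Both follow from \eqref{eq:ls}. For the second, note that a martingale increment $\zeta$ raises the fourth moment by at most $\E[8M_e^2\zeta^2+3\zeta^4]$, and $|\zeta|\le4\omega$.

\paragraph{Case 1: $r\le\omega/y^2$.}
Use the cluster adversary with
$$\lambda=0,\qquad k=\max\{2,\lceil yn\sqrt\gamma\,\rceil\},\qquad \Delta=\frac\rho{nk},\qquad R=\frac{432\Delta}{y^2}.$$
For large $y$ we have $k\le n/4$ and $R\le\Delta$. From $k\le2\max\{1,yn\sqrt\gamma\}$ and $n\ge y^2$,
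$$\Delta/y^2\ge\tfrac12\min\{y\sqrt\theta,\ \omega/y^2\}\ge\tfrac12\max\{r,\sqrt\theta\}.$$
Hence $18n\nu\le216\sqrt\theta\le R$. Also $p_e(x)\le\gamma+2\exp(-x/r)$, so $\int_0^\Delta p_e\le\gamma\Delta+2r\le R$. Lemma~\ref{lem:main} therefore applies. By \eqref{eq:oblspread}, the expected spread is at most $C\epsilon\le\frac1{48}$.

For $t\in(H/2,H]$, a pair at block distance $i$ has expected score difference $(t-1)\beta i\ge ciy\omega$, using $\gamma\sqrt\theta\ge1$. Plackett-Luce inverts it with the probability that the score difference plus an independent logistic variable of scale $r\le\omega$ is negative. By \eqref{eq:moments} this is at most $C(iy)^{-4}$. There are at most $nk$ pairs at each distance, so
$$\E\Gamma_t\le\gamma\bar\Gamma+Cnk\sum_{i\ge1}i\,(iy)^{-4}\le Cnk/y^2=:G .$$
Now $nkR+\Delta G\le C\rho/y^2$, and \eqref{eq:master} gives $B\ge cn^2Ty^2/\rho=c\rho$.

\paragraph{Case 2: $r>\omega/y^2$.}
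Here $r\ge\sqrt\theta\ge1/\gamma$, so \eqref{eq:quad} holds. The adversary now moves the items along independent random walks. It begins with $N=\lfloor y^4\rfloor$ epochs of $h=\lfloor T/(2N)\rfloor$ steps. In each epoch it draws a fresh uniform $\xi\in\{\pm1\}^n$ and plays $s_t=g_t+\one_{U_t}/n$ with $g_t=r\xi/h$. In the remaining steps it plays the constant vector $s_t=g_t$ for which $\sum_{t\le T}g_t(u)=-\theta u/n$ for all $u$.

By \eqref{eq:range} and $y^5\le\sqrt\theta$, we have $Nr\le\theta/16$. So $\|g_t\|_\infty$ is at most $1/(4n^2)$ during the epochs and at most $3/n^2$ afterwards. The losses are therefore admissible.

\medskip\noindent\emph{Upper bound on $\Stab$.} For $e=(u,u+i)$ we have $X_{T,e}=\theta i/n+M_e$. The identity permutation has expected loss $-\frac12\sum_e|\E X_{T,e}|$. By \eqref{eq:moments},
$$\sum_e\big(\E|X_{T,e}|-|\E X_{T,e}|\big)\le Cn\sum_{i\ge1}\min\Big\{\omega,\frac{\omega^4}{(\theta i/n)^3}\Big\}\le\frac{Cn^2\omega^2}\theta=\frac{Cn^2}\gamma\le CB .$$
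Together with \eqref{eq:phi}, \eqref{eq:identity} and \eqref{eq:easy}, this gives $\Stab\le CB$.

\medskip\noindent\emph{The scores neither disperse nor clump.} Fix a pair $e$. Throughout the epochs,
\begin{equation}\label{eq:disp}
\E X_{t,e}^2\le C(Nr^2+\omega^2)\le Cy^4r^2 .
\end{equation}
Let $\alpha(x)=(1+|x|/r)^{-2}$. The function $\chi(x)=|x|-r\log(1+|x|/r)$ has second derivative $\alpha/r$. Suppose $X_e=x$ at the start of an epoch. Given $\xi$, its mean at the end is $x+r\xi_e$. By Jensen's inequality, the epoch raises $\E\chi(X_e)$ by at least $\E\chi(x+r\xi_e)-\chi(x)\ge cr\alpha(x)$. By \eqref{eq:disp}, the sum of $\E\alpha(X_e)$ over the starts of the epochs is thus at most $Cy^2$.

Within an epoch, the displacement $\zeta$ of $X_e$ has conditional second moment at most $C(r^2+\omega^2/N)\le Cr^2$. Moreover $\alpha(x+\zeta)\le\alpha(x)(1+|\zeta|/r)^2$. So for $t$ uniform in $\{1,\dots,Nh\}$,
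\begin{equation}\label{eq:clump}
\E\alpha(X_{t-1,e})\le Cy^2/N\le C/y^2 .
\end{equation}

\medskip\noindent\emph{Lower bound on $\Stab$.} Put $b=n/y^2\ge1$. Sum \eqref{eq:disp} and \eqref{eq:clump} over the pairs and apply Markov's inequality, first to the past and then to the items. With probability at least $\frac12$, there is a set $I$ of at least $n/2$ items with two properties. Their scores under $X=X_{t-1}$ lie in an interval of length $Cy^2r$, and each $u\in I$ has $\sum_{v\ne u}\alpha(X(u)-X(v))\le Cb$. Fix such a step and past.

Divide the interval into $\lfloor y^2/8\rfloor$ equal cells, and group the items of $I$ by cell. Discard groups of fewer than $2b$ items; this removes at most $n/4$ items. Let $Q$ project onto the vectors that are supported on the remaining groups, sum to zero on each, and are orthogonal to $\nabla\Phi(X)$. Then $\tr Q\ge n/8-1$. Cells have length at most $Cr$, so $L_t\succeq cbQ$.

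By \eqref{eq:pairs}, the Plackett-Luce standard deviation of $\hat\pi(u)$ for $u\in I$ is at most
$$\sum_{v\ne u}\exp\big(-|X(u)-X(v)|/(2r)\big)\le Cb .$$
Since $Q$ annihilates the mean and $\gamma n^2\le b^2$, we get $\tr(QP_t)\le Cnb^2$. Cauchy-Schwarz gives $(\tr Q)^2\le\tr(QP_t)\tr(QP_t^+)$. Therefore
$$\tr(L_tP_t^+)\ge cb\,\tr(QP_t^+)\ge cn/b=cy^2 .$$
The random item $U_t$ ensures $\E_t[\ell_t^2\mid\pi_t]\ge c$. So \eqref{eq:quad} gives $\E_tD_\Phi(X_t,X_{t-1})\ge cy^2/r$. Summing over the $Nh\ge T/4$ steps and using \eqref{eq:range},
$$CB\ge\Stab\ge cTy^2/r\ge cTy/\sqrt\theta=c\rho .$$
This completes the proof. \qed

\section{Future Work}

For oblivious adversaries and $T<n^9$, our bounds for general pairwise algorithms do not match. The best regret lies between $n^{6/7}T^{4/7}$ and $\rho$, up to constants. Plackett-Luce is at the upper end, and we do not know whether a heavy tailed noise does better. The proofs also leave out noise that follows a predetermined time schedule, and tunings of $\BR$ with $\gamma<\min\{n\eta,n/\sqrt T\}$.

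\end{document}
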